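# How Far Can Aggregated Keys Be Reused? A Square-Root Bound for Private Frequency Mining in Generic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the frequency mining protocol of Yang, Zhong and Wright, $n$ customers publish keys, all receive the same two group elements, and then send one message each to a miner. Every further frequency costs two new elements. We determine how far this cost can be reduced in Shoup's generic group model, with hashing into the group allowed after key distribution.

Suppose that all customers receive the same $k\le n/4$ group elements, that the honest parties make at most $Q\ge n$ queries in total, and that the group is sufficiently large. We prove that the miner alone can use $Q^{O(k)}$ queries to recover some customer's entire random record with probability $Q^{-O(k^2)}$, however long the records are.

A matching protocol shows that the optimal $k$ for $L$ frequencies and $\lambda\ge\log n$ bits of security is $\Theta(\min\{n,\sqrt L,\sqrt{\lambda/\log n}\})$. This holds when $L$, $\lambda$ and $Q$ are polynomial in $n$ and the group has suitable order $2^{\Theta(\lambda)}$.

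## 1 Introduction

Many learning algorithms need only counts of their training data. Yang, Zhong and Wright [YZW05] showed how a miner can obtain an exact count privately from customers who never talk to one another. Customer $i$ publishes $g^{x_i}$ and $g^{y_i}$, receives the products $X$ and $Y$ of all these keys, and hides her bit behind the mask $X^{y_i}/Y^{x_i}$. The masks multiply to 1.

A notable feature of this protocol is that everyone downloads the same two group elements, however many customers there are. We call such a common download a *digest*. The keys serve only one count, so $L$ counts take a digest of $2L$ elements. Even a naive Bayes classifier needs a count for every attribute value and class.

One might expect this growth to be avoidable, since two parties can hash a single Diffie–Hellman key into as many pads as they like. But hashing the masks above destroys their cancellation. In this paper, we ask whether any other generic use of the group can stretch a short digest.

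**1.1 Related Work** Three ways of saving keys are known. First, every customer can download all $n$ public keys and hash pairwise secrets [KDK11, BIK+17]. Second, every pair among $k$ aggregated keys can supply a mask, which gives $k=O(\sqrt L)$. To our knowledge, this idea is due to Vu, Vu and Luong [VVL22]. Third, customers can sum short seeds privately and expand them with a key-homomorphic function [NPR99], as is done with a dealer in [SCR+11] and with a committee in [KP24]. Our upper bound combines these ideas.

We know of no earlier generic-group lower bound on the number of elements in a digest. The closest result we know is the attack of Afshar et al. [ACMS23] on multiparty non-interactive key exchange. It concerns a different task and works in Maurer's model, where group elements cannot be hashed. We allow hashing, and our task is feasible, so we must measure how much privacy it can have.

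Our proof uses the learning of likely queries, due to Impagliazzo and Rudich [IR89] and refined by Barak and Mahmoody [BM09]. It also uses the rectangle property of communication protocols [Yao79] and interpolation in the style of bivariate low-degree testing [AS03].

**1.2 Our Contribution** We work in Shoup's model with a common digest. Hashing into the group is allowed after, but not during, key distribution.

- Our main result is the attack stated in the abstract (Theorem 2.1). It allows arbitrary public keys, arbitrary messages, and an arbitrary string alongside the digest. It corrupts no customer.
- Consequently, with polynomially many queries and a group of superpolynomial order, a digest of constant size protects only a constant number of frequencies. In this model, no redesign of the messages makes the pair $(X,Y)$ indefinitely reusable.
- For polynomially related parameters, we determine the optimal digest size up to a constant factor (Theorem 3.2). Its order is the same against the miner alone as against the miner and $n-2$ customers.

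We prove the lower bound in Section 2, match it in Section 3, and conclude in Section 4.

## 2 A Lower Bound for Frequency Mining

We give the model in Sections 2.1 and 2.2 and an algebraic lemma in Section 2.3. In Sections 2.4 and 2.5, we recast any protocol as a public conversation between independent parties. Such a conversation cannot reveal a sum without revealing its summands. In Section 2.6, we show that the miner can reconstruct the conversation by guessing $O(k^2\log Q)$ bits.

**2.1 Problem Formulation** Customer $U_i$ holds a record $d_i\in\{0,1\}^L$, and the miner wants $\sum_i d_i\in\mathbb Z^L$. A protocol has four steps.

1. Each customer, without using her record, sends the miner a public key, which is any string.
2. The miner sends everyone the same digest, consisting of $k\ge1$ group elements and any string.
3. Each customer sends the miner one message, which is any string.
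4. The miner produces its output.

The parties have independent coins and may run different programs. The protocol is *correct* if, on all records, the output is right with probability at least $3/4$.

The group is generic [Sho97]. Let $q$ be prime, let $F=\mathbb F_q$, and let $\sigma:F\to\{0,1\}^\ell$ be a random injection with $2^\ell\ge q^2$. The *label* $\sigma(z)$ represents $g^z$. There are two kinds of query.

- An *import* checks whether a string is a label.
- An *evaluation* takes coefficients $c_j\in F$ and labels $\sigma(z_j)$ that the party has imported or computed. It returns $\sigma(c_0+\sum_j c_jz_j)$.

From step 3 on, evaluations may also include multiples of independent uniform exponents $\gamma_t$, where $t$ ranges over an arbitrarily large finite set. This models hashing into the group, with hash values $h_t=g^{\gamma_t}$.

Customers import the $k$ digest elements and nothing else. The miner may import any string, including one it has decrypted. All other computation is free, so labels may be used as hash values or pads. Let $Q\ge n$ bound the sum of the honest parties' worst-case query counts. Logarithms are to base 2.

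**2.2 Definition of Privacy** We use the indistinguishability form of the definition in [YZW05].

DEFINITION 1. A protocol is *$\lambda$-private against $t$ customers* if the following holds. Take any set of at most $t$ customers, and two data sets that have the same sum and agree on those customers. Given the views of the miner and those customers in an honest run, no algorithm making $2^\lambda$ queries distinguishes the data sets with advantage above $2^{-\lambda}$.

Our lower bound needs only $t=0$.

**2.3 Row and Column Functions** Let $E$ be the $F$-vector space whose basis consists of $1$ and the symbols $\gamma_t$. Fix $0<\epsilon\le1/8$ and put $\eta=\epsilon^{2k+4}$.

Let $A$ and $B$ be independent and uniform on finite sets, and let $a=a(A)$ and $b=b(B)$ lie in $F^k$. Assume that every affine equation in $a$, and every affine equation in $b$, holds with probability either 1 or at most $\eta$. Define a *row function*, a *column function* and a *form*, respectively, by

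$$f_A=\alpha(A)+u(A)\cdot b,\qquad f_B=\beta(B)+v(B)\cdot a,$$

$$\phi=c+v_0\cdot a+u_0\cdot b+a^{\mathsf T}Mb.$$

Here $\alpha,\beta,c$ take values in $E$, the vectors lie in $F^k$, and $c,v_0,u_0$ and $M\in F^{k\times k}$ are constant.

A form that is not identically zero vanishes with probability at most $2\eta$. To see this, fix a column on which it is not identically zero. A random row is nonzero in that column except with probability $\eta$, and such a row vanishes at $B$ with probability at most $\eta$.

Given $f_A$, a value of $A$ *follows* $\phi$ if $f_A(A,B')=\phi(A,B')$ for all $B'$. A list of forms *covers* the values that follow one of its members. We build a *$\theta$-list* greedily: append a form as long as the uncovered values following it have probability above $\theta$. The list has length at most $1/\theta$. The definitions for $f_B$ are symmetric.

LEMMA 2.1. *Let $U$ be the set left uncovered by an $\epsilon$-list of $f_A$. For every column function $f_B$,*
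$$\Pr[A\in U\text{ and }f_A=f_B]\le4\epsilon.$$
*The same holds with rows and columns exchanged.*

*Proof:* Put $\theta=\epsilon^{k+1}/2$, and let $U'$ be the set left uncovered by a $\theta$-list of $f_A$. We first show that

$$\Pr[A\in U'\text{ and }f_A=f_B]\le\epsilon.\tag{1}$$

Draw independent copies $B_0,\dots,B_k$ of $B$. While the points $b(B_j)$ span a proper part of the affine hull of $b$, the next point stays in their span with probability at most $\eta$. So they span the hull except with probability $k\eta\le\theta$.

Fix a spanning tuple. There are affine functions $\mu_j$ with $\sum_j\mu_j=1$ and $b=\sum_j\mu_j(b)\,b(B_j)$ on the hull. If $f_A(A,B_j)=f_B(A,B_j)$ for all $j$, then for all $B$,

$$f_A(A,B)=\sum_j\mu_j(b)\bigl(\beta(B_j)+v(B_j)\cdot a\bigr).$$

If such an $A$ exists, every $\beta(B_j)$ lies in $\alpha(A)+F$, so the right side is a form. This form depends only on the tuple. Hence such values $A\in U'$ have probability at most $\theta$. By Jensen's inequality, the $(k+1)$st power of the probability in (1) is at most $2\theta$, which proves (1).

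Apply (1) and its symmetric version. Outside an event of probability $2\epsilon$, the equality $f_A=f_B$ implies that $A$ and $B$ are both covered by their $\theta$-lists. Let $\phi$ and $\psi$ be the first listed forms they follow.

Pairs with $\phi-\psi$ not identically zero contribute at most $2\eta/\theta^2=8\epsilon^2\le\epsilon$. In the remaining case $A$ follows $\psi$, which depends only on $B$. Together with $A\in U$, this has probability at most $\epsilon$. ■

**2.4 The Conversation** Assume $n\ge4k$, let the records be independent and uniform, and fix $1\le n'\le n/2$. Replacing $Q$ by a constant power, we may assume that it exceeds any given constant. Set $\epsilon=Q^{-282}$ and $\eta=\epsilon^{2k+4}$, and assume $q\ge Q^{Ck}$ for a large constant $C$.

The *formal oracle* treats exponents as elements of $E$. It gives each exponent an independent uniform label on first use, and accepts an import only if it has issued that label. A *zero test* compares a combination with the identity and discards the label, so the formal oracle can answer it without issuing one. An experiment with $T$ queries distinguishes the two oracles with advantage $O(T^2/q)$, by a union bound over colliding exponents, colliding labels and guessed labels [Sho97].

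We now describe a thought experiment that imitates the formal oracle.

*States.* A customer's state consists of her record, her coins, and a finite tape of independent uniform labels. A *party* is a set of customers who pool their states. Initially each customer is a party.

The *transcript* contains the miner's coins, the attacker's own random choices, and announcements by the parties. Each announcement is a function of one party's state and the earlier transcript. Hence the states consistent with the transcript form a product over the parties, which we call the *box*, and they are uniform on it. Probabilities within our procedures refer to the current box. They can be computed from the transcript without queries.

*Exponents.* An exponent is an $E$-valued function on the box. We use three comparisons:

- $z$ and $z'$ are *equal* if they agree at the actual states.
- They *match for party $P$* if they agree at $P$'s actual state and all states of the others in the box.
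- $z\equiv z'$ if they agree on the whole box.

All three persist when the box shrinks or parties merge.

*Entries.* An entry is an exponent with a label. It is either *public*, or *private* to the party that made it. A private entry is *hidden* if it matches no public entry for its owner.

The exponents that the miner imports from customers in step 2 are the *key variables*. Each is an $F$-valued function of one customer's state. An *affine exponent* is a constant in $E$ plus a fixed linear combination of key variables. The attacker can evaluate every affine exponent.

---

**Spread.** While some affine equation in one party's key variables has probability strictly between $\eta$ and 1, that party announces whether it holds.

**Import$(s)$.** Accept if $s$ labels a public entry. Otherwise, the party most likely to have a private entry labelled $s$ announces whether it has one. If so, accept and make that entry public as well. If not, refuse.

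**Evaluate$(z)$.** Run Spread. If $z\equiv z'$ for a public entry $z'$, return its label. Otherwise, ask the party most likely to have a hidden entry matching $z$. It announces that entry's label or, if it has none, the next label on its tape. Record $z$ with this label as a public entry.

**Learn$(\delta)$.** Run Spread. If, for some affine exponent $z$, some party has a hidden entry matching $z$ with probability at least $\delta$, run Evaluate$(z)$ and repeat. After $Q/\delta^2$ rounds, time out and halt the conversation.

**Compute$(P)$.** Party $P$ runs the current step for its customers and announces their messages. It answers each evaluation from a public entry or one of its own, if one matches for $P$. Otherwise it draws a label from its tape and makes a private entry.

*Figure 1: Procedures of the conversation. Ties are broken by a fixed rule.*

---

Making an entry public identifies its exponent as a function on the box. It does not announce the value of that function.

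After Spread, independence gives the following property.

**(S)** Fix the states of some parties, and take an affine exponent whose coefficients may depend on those states. Unless it vanishes for all states of the remaining parties, it vanishes with probability at most $\eta$.

The conversation has four stages.

*Stage 1.* The attacker rehearses each customer's key generation $Q^{278}$ times with fresh coins, making all these entries public. Each customer then runs Compute for step 1.

*Stage 2.* Run the miner's step 2, answering its queries by Import and Evaluate. Then run Learn$(Q^{-46})$.

The vector of digest exponents is now $D=\sum_i a_i$, where $a_i\in F^k$ is affine in the key variables of $U_i$. Let $W_i$ be the span of the differences of values of $a_i$ on the present box.

Choose at most $k$ customers whose spaces span $\sum_iW_i$. From the remaining customers, choose at most $k$ more whose spaces span those of all the remaining customers. Call the chosen customers *anchors*. Let $I$ consist of $n'$ non-anchors, and put $W_I=\sum_{i\in I}W_i$. The spaces of each anchor set span a space containing $W_I$. Therefore

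$$u\not\perp W_I\ \Longrightarrow\ u\not\perp W_l\text{ for at least two anchors }U_l.\tag{2}$$

*Stage 3.* Merge the customers outside $I$ into one party, Bob, and run Compute(Bob) for step 3. Merge $I$ into one party, Alice. Run Learn$(Q^{-7})$ and then Compute(Alice).

Let $A$ and $B$ be their states, and write $D=a(A)+b(B)$. Every exponent evaluated by a customer is $c+u\cdot D$, with $c\in E$ and $u\in F^k$ determined by her party's state. Thus Alice's entries are row functions and Bob's are column functions.

Every public exponent is a constant plus a known combination of imported ones. It therefore splits as $f_A+f_B$, and the attacker can evaluate the two parts separately.

*Stage 4.* Run the miner's step 4, using Import and Evaluate. Before each Evaluate$(z)$, run the following procedure on $z$, and on $z-z'$ for every public entry $z'$.

> **Refine$(f_A+f_B)$.** Run Spread, and build $\epsilon$-lists of $f_A$ and $f_B$ on the resulting box. Alice and Bob each announce the first form they follow on their list, or $\bot$ if there is none.

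**2.5 Error Analysis** An *error* is any of the following events:

- A label is drawn for an exponent equal to that of an existing entry.
- A drawn label repeats an earlier one.
- Import refuses the label of an existing entry.
- Learn times out.

Until the first error, the conversation answers queries exactly as the formal oracle does. Except at a timeout, we let it continue after an error, so that we never condition on the absence of errors.

There are at most $N=Q^{280}$ entries and evaluations. Labels repeat with probability at most $N^2/q^2\le Q^{-276}$.

In each round of Learn$(\delta)$, the chosen $z$ is not identical to a public entry, because a hidden entry can match it. The party asked therefore loses a hidden entry with probability at least $\delta$. There are at most $Q$ hidden entries, so the expected number of rounds is at most $Q/\delta$. A timeout thus has probability at most $\delta$.

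Every other error implies one of three events.

- A *miss*: in Import or Evaluate, a party that was not asked has the entry sought.
- An *accident*: in Evaluate, $z$ equals a public entry $z'\not\equiv z$, or equals a private entry that does not match it for the owner. In Compute$(P)$, an exponent equals a public entry or one of $P$'s entries without matching it for $P$.
- A *hit*: in Compute, an exponent equals a hidden entry of another party.

These cases are exhaustive because a private entry that is not hidden equals a public one.

To bound misses, let $\kappa$ be the probability of an error by the end of the latest Compute. If two parties both have the entry sought, such an error has occurred. Given the transcript, let $p$ be the probability that the party asked has the entry, and let $p'\le p$ be that of another party. By independence, $p'^2\le pp'$ is at most the conditional probability of such an error. Summing over parties and applying Jensen's inequality gives

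$$\Pr[\text{a given call misses}]\le n\sqrt\kappa\le Q\sqrt\kappa.\tag{3}$$

LEMMA 2.2. *Stages 1–3 contain an error with probability $O(Q^{-6})$.*

*Proof:* Stage 1 has no accidents, since every customer knows her exponents and all public ones. In Stages 2 and 3, all public exponents are affine. By (S), accidents there have total probability at most $N^2\eta\le Q^{-276}$.

*Stage 1.* Fix the oracle, an exponent and a customer. Her real run evaluates that exponent while no rehearsal does with probability at most $\max_p p(1-p)^{Q^{278}}\le Q^{-278}$. Given the oracle, the other customers' exponents are independent of these runs. So the first error is a hit in Stage 1 with probability at most $nQ\cdot Q^{-278}$. The error probability of Stage 1 is $O(Q^{-276})$.

*Stage 2.* There are $O(Q^{93})$ calls, and by (3) each misses with probability $O(Q^{-137})$. Including the timeout, the error probability so far is $O(Q^{-44})$.

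*Bob's computation.* More generally, let any set $J$ of customers merge and run Compute immediately after Stage 2. Fix the state of $J$ and substitute the values of its key variables. Each exponent evaluated by $J$ becomes a fixed affine exponent in the other customers' variables.

Since Learn has ended, any other customer has a hidden entry matching this exponent with probability below $Q^{-46}$. By (S), each of her entries equals it without matching with probability at most $\eta$. Summing over evaluations and customers, this Compute errs with probability $O(Q^{-44})$.

*The second Learn.* There are at most $Q^{15}$ calls, and each misses with probability $O(Q^{-21})$. With the timeout, this adds $O(Q^{-6})$.

*Alice's computation.* Say that $i\in I$ and $j\notin I$ *cross* if $U_i$ evaluates some $c+u\cdot D$, and $U_j$ evaluates an equal exponent $c'+u'\cdot D$, with $u-u'\not\perp W_I$. Evaluations during key generation count, with coefficient vector zero.

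After an error-free Stage 2, the probability of crossing under the formal oracle does not depend on the order in which customers run. We may therefore bound it by running Compute$(\{i,j\})$ immediately after Stage 2, at a cost of $O(Q^{-44})$.

In that run, $c,c',u,u'$ depend only on the states of $U_i$ and $U_j$. By (2), if $u-u'\not\perp W_I$, the difference of the two exponents is nonconstant in the state of a third customer. By (S), it vanishes with probability at most $\eta$. Hence Alice's first error is a hit arising from a crossing, with no error before it, with probability at most $n^2(O(Q^{-44})+Q^2\eta)=O(Q^{-42})$.

In any other hit, Alice's exponent $c+u\cdot D$ equals a hidden entry $c'+u'\cdot D$ of Bob, and $(u-u')\cdot a$ is constant on the box. Regard $c$ and $u$ as constants. Bob's entry then matches the affine exponent $c+u\cdot D$. For each fixed state of Alice, this has probability below $Q^{-7}$, since the second Learn has ended. Her at most $Q$ evaluations contribute $Q^{-6}$. ■

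LEMMA 2.3. *The whole conversation contains an error with probability $O(1/Q)$.*

*Proof:* By (3) and Lemma 2.2, the at most $Q$ calls in Stage 4 miss with total probability $O(1/Q)$. We show that each pair of an evaluation $z$ and an entry gives an accident with probability at most $9\epsilon$. This suffices, since $QN\epsilon=1/Q$.

For a public entry $z'$, consider Refine$(z-z')$, and write $z-z'=f_A+f_B$. By Lemma 2.1, the probability that this vanishes and someone announces $\bot$ is at most $8\epsilon$. If the parties announce $\phi$ and $\psi$, then $z-z'\equiv\phi+\psi$ from then on. An accident thus requires a sum of listed forms to vanish without being identically zero. This has probability at most $2\eta/\epsilon^2\le\epsilon$.

Next let $\zeta$ be Alice's $j$th private entry, taken to be zero if she has none. Consider Refine$(z)$ with $z=f_A+f_B$. The function $\zeta-f_A$ is a row function. By Lemma 2.1, the probability that $z=\zeta$ and Bob announces $\bot$ is at most $4\epsilon$.

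Suppose instead that he announces $\psi$. For fixed $A$, the function $\zeta-f_A-\psi$ is affine in $b$. If it is identically zero, then $\zeta$ matches $z$ from then on. Otherwise it vanishes with probability at most $\eta$. Summing over Bob's list adds $\eta/\epsilon\le\epsilon$. Bob's entries are treated symmetrically. ■

**2.6 The Attack**

THEOREM 2.1. *There is an absolute constant $C$ with the following property. Take a correct protocol in the model of Section 2.1 with $n\ge4k$ and $q\ge Q^{Ck}$, and run it on independent uniform records. For every $1\le n'\le n/2$, there is an algorithm that receives only the miner's view, makes at most $Q^{Ck}$ queries, and outputs a set $I$ of $n'$ customers and a vector. With probability at least $Q^{-Ck^2}$, this vector is $\sum_{i\in I}d_i$.*

*Proof:* Let $d_A$ and $d_B$ be the sums of Alice's and Bob's records. The final transcript $\tau$ determines the miner's output $o$, and $d_A$ and $d_B$ are independent given $\tau$. Therefore

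$$\Pr[d_A+d_B=o\mid\tau]\le\max_y\Pr[d_A=y\mid\tau].$$

By correctness and Lemma 2.3, the most likely value of $d_A$ given $\tau$ is right with probability at least $3/4-O(1/Q)$. It remains to reconstruct $\tau$.

The attacker performs the rehearsals itself and reads the keys and messages from the miner's view. It obtains each announcement in Spread by a zero test. Unless there is an error, it obtains each announcement in Import and Evaluate by making the corresponding query. All this can be done after the protocol ends, since the oracle is fixed.

For Refine, the attacker keeps a subspace $V\subseteq F^{k\times k}$, initially zero. The invariant is that it can evaluate every form whose matrix lies in $V$. This holds initially because it can evaluate constants and the coordinates of $a$ and $b$.

Consider an announcement by Alice; Bob's are handled in the same way.

- If she announces a form $\phi$ whose matrix is outside $V$, the attacker receives *advice*: the serial number of the announcement and the position of $\phi$ on the list. Now $\phi$ equals $f_A$, which the attacker can evaluate. It adds the matrix of $\phi$ to $V$.
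- Without advice, the attacker tests $f_A=\phi$ for every listed form with matrix in $V$. It records the first that passes, or $\bot$ if none does.

The second rule is wrong only if $f_A$ equals a listed form that Alice does not follow. There are at most $R=2Q(N+1)$ announcements in Refine. By (S), a wrong reading has total probability at most $R\eta/\epsilon=O(1/Q)$.

Each piece of advice increases $\dim V$, so there are at most $k^2$ pieces. The number of possible advice strings is at most $(1+R/\epsilon)^{k^2}=Q^{O(k^2)}$.

To count queries, consider the dimension of the affine hull of the vector of all key variables on the box. An import raises it by at most one, nothing else raises it, and each positive answer in Spread lowers it. So there are at most $Q$ positive answers. Each answer is positive with conditional probability above $\eta$. Thus, except with probability $1/Q$, Spread makes at most $Q^2/\eta$ tests in the whole conversation. All other queries number $Q^{O(1)}$, and we may stop the attacker after $T=Q^{O(k)}$ queries.

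The experiment that runs all parties and supplies the right advice also makes $Q^{O(k)}$ queries. Passing to the real oracle therefore costs $O(1/Q)$ when $C$ is large. So with probability at least $1/2$, some advice string leads the attacker to the true value of $d_A$. The attacker picks an advice string uniformly at random. ■

Taking $n'=1$ recovers an entire record. Taking $n'=\lfloor n/2\rfloor$ gives the bound on digest size.

THEOREM 2.2. *Let $n\ge16$ and $q\ge2^\lambda$. Every correct protocol in the model of Section 2.1 that is $\lambda$-private against the miner alone has*

$$k=\Omega\left(\min\left\{n,\ \sqrt{\frac{L\log n}{\log Q}},\ \sqrt{\frac{\lambda}{\log Q}}\right\}\right).$$

*Proof:* Let $n'=\lfloor n/2\rfloor$. We first bound the probability of guessing the sum of $n'$ uniform records from the total. By symmetry, the choice of the set does not matter.

Consider one coordinate. Pair each member of the set with a different nonmember, and reveal the sum of each pair and any leftover bit. The number $Z$ of pairs with sum 1 has distribution $\mathrm{Bin}(n',1/2)$. The unknown part of the sum has distribution $\mathrm{Bin}(Z,1/2)$, whose largest point probability is at most $(Z+1)^{-1/2}$. Moreover,

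$$\mathbb E\,(Z+1)^{-1/2}\le\bigl(\mathbb E\,(Z+1)^{-1}\bigr)^{1/2}\le\sqrt{2/(n'+1)}\le n^{-1/4}.$$

So all $L$ coordinates are guessed with probability at most $n^{-L/4}$.

Put $p=Q^{-Ck^2}$. Suppose that $k\le n/4$ and $p\ge4\max\{2^{-\lambda},n^{-L/4}\}$. Then $Q^{Ck}\le2^\lambda\le q$, so Theorem 2.1 applies.

Draw a uniform data set $d$, and draw $d'$ uniformly among data sets with the same sum. The distinguisher runs the attack and accepts if the output vector is $\sum_{i\in I}d_i$. On average it accepts a run on $d$ with probability at least $p$, and a run on $d'$ with probability at most $p/4$. Some fixed pair therefore violates privacy.

Hence $k>n/4$ or $Ck^2\log Q+2>\min\{\lambda,\tfrac14L\log n\}$. ■

## 3 A Matching Protocol

We now assemble the techniques credited in Section 1.1 to show that the lower bound has the right order.

**3.1 Protocol** Let $n\ge4$, $q>n^2$ and $m=\lceil6\log q/\log n\rceil$. Choose the least $k$ with $\binom k2\ge\min\{L,m\}$. The protocol in Figure 2 uses a fixed system parameter $\rho\in F^m$.

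---

**Keys.** $U_i$ publishes $g^{x_{i1}},\dots,g^{x_{ik}}$ for uniform exponents. The digest consists of $X_r=\prod_i g^{x_{ir}}$ for $r\le k$.

**Masks.** For the $j$th pair $r<s$, put $Z_{ij}=X_r^{x_{is}}/X_s^{x_{ir}}$.

**If $L\le m$.** $U_i$ sends $g^{d_{ij}}Z_{ij}$ for $j\le L$. The miner multiplies over $i$ and finds each exponent by search.

**If $L>m$.** $U_i$ draws $e_i$ uniformly from $\{0,\dots,n-1\}^m$ and sets $s_i=\rho\cdot e_i$. She sends $g^{e_{ij}}Z_{ij}$ for $j\le m$, and $g^{d_{it}}h_t^{s_i}$ for $t\le L$. The miner finds $\sum_i e_i$ as above and computes $\sum_i s_i$. It then removes the masks from the products of the second parts and finds the frequencies by search.

*Figure 2: Frequency mining with a short digest.*

---

**3.2 Protocol Analysis**

THEOREM 3.1. *For some $\rho$, the protocol in Figure 2 always outputs the exact frequencies, has $Q=O(n^2+n(m+L))$, and gives advantage $O(n(T+Q)^2/q)$ to any $T$-query distinguisher in Definition 1, for any number of corrupted customers.*

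*Proof:* Correctness follows from $\prod_iZ_{ij}=1$. Every exponent sought is below $n^2$, so one table of $n^2$ powers serves all searches.

For privacy, allow records in $\mathbb Z^L$. The two data sets are then joined by fewer than $n$ steps, each of which changes two honest records and preserves their sum. It suffices to treat one step, say for $U_1$ and $U_2$, with all other secrets revealed.

We use Shoup's argument [Sho97] twice. It shows that replacing distinct quadratic monomials in independent uniform exponents by fresh uniform exponents changes the distinguisher's acceptance probability by $O((T+Q)^2/q)$.

Up to a factor computable from the public keys and the revealed secrets, $Z_{1j}$ is $g^{x_{1s}x_{2r}-x_{1r}x_{2s}}$. The mask $Z_{2j}$ is determined by the others. Replace the monomials $x_{1r}x_{2s}$. The masks $Z_{1j}$ become independent and uniform, so the values they protect are revealed only through their sum. This finishes the case $L\le m$.

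If $L>m$, that sum is $e_1+e_2$, which takes at most $(2n)^m$ values. Given it, $e_1$ has average min-entropy $H\ge m(\log n-1)\ge3\log q$. The maps $e\mapsto\rho\cdot e$ form a universal family. By the leftover hash lemma [DORS08], the distance of $s_1$ from uniform, jointly with $e_1+e_2$ and averaged over $\rho$, is at most $\frac12\sqrt{q2^{-H}}\le1/q$. Fix a $\rho$ achieving this bound.

We may now take $s_1$ uniform, with $s_1+s_2$ known. Replace the monomials $s_1\gamma_t$. The second parts then reveal only $d_1+d_2$. ■

THEOREM 3.2. *Fix $c\ge1$ and a sufficiently large constant $c'$. Let $n\ge16$, $1\le L\le n^c$, $\log n\le\lambda\le n^c$ and $c'\lambda\le\log q\le2c'\lambda$. In the model of Section 2.1, the least $k$ among correct $\lambda$-private protocols with $Q\le n^{c'}$ is*

$$\Theta\bigl(\min\{n,\ \sqrt L,\ \sqrt{\lambda/\log n}\}\bigr).$$

*This holds for every corruption bound $0\le t\le n-2$.*

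*Proof:* Theorem 2.2 gives the lower bound. Theorem 3.1 achieves the last two terms of the minimum.

For the first term, use pairwise pads as in [KDK11, BIK+17]. The digest lists $g^{x_1},\dots,g^{x_n}$. Customers $i<j$ take their pad for coordinate $r$ from the label of $g^{x_ix_j}h_r$. One adds it and the other subtracts it, modulo the least power of two above $n$. This uses $O(n^2L)$ queries. Up to advantage $O((T+Q)^2/q)$, the pads between honest customers are independent and uniform, so only their sum of records is revealed.

For large $c'$, both protocols meet the query bound and have advantage at most $2^{-\lambda}$ at $T=2^\lambda$. ■

**3.3 Naive Bayes Learning** Suppose there are $s$ sensitive attributes with at least two values each, and that all attribute and class domains have bounded size. The learner of [YZW05] releases $\Theta(s)$ counts involving these attributes. Restricting all customers to one class, and each sensitive attribute to two values, gives frequency mining with $L=s$. So Theorem 3.2, with $L=s$, also gives the optimal digest size for releasing these counts privately.

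## 4 Conclusion

In the generic model and parameter range of Theorem 3.2, a common digest of $k$ elements supports $\Theta(k^2)$ frequencies until $k$ reaches the order of $\min\{n,\sqrt{\lambda/\log n}\}$. Beyond that point it need not grow. The constant in our attack is large, so the result is asymptotic and does not prescribe concrete key sizes. It does not address pairings, lattices or non-generic use of a group.

Three questions remain. The first is whether the bound survives when public keys may use generators obtained by hashing into the group. Lemma 2.1 relies on the digest exponents being sums of scalars known to the customers.

The second concerns digests that differ between customers. Pairwise pads around a cycle then give privacy against the miner alone with $k=2$, so any lower bound must use collusion.

The third is the leading constant: are the $\binom k2$ masks of Figure 2 the best possible use of $k$ aggregated keys?
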